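# For which multi-index problems is immunity against the transportation paradox easy to recognize?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deĭneko, Klinz and Woeginger described the cost matrices for which larger supplies and demands never lower the optimal transportation cost, and they recognized these matrices in linear time. We treat this question for every multi-index transportation problem with a fixed family of $k\ge2$ prescribed margins. If the family is acyclic, then immunity is characterized by a local condition that can be tested in $O(N^{k-1})$ steps on arrays with $N$ entries. If in addition two margins together involve all indices, then the condition reduces to explicit linear inequalities and can be tested in $O(N)$ steps. For no other acyclic family do linear inequalities suffice in general. For every cyclic family, recognition is strongly coNP-complete, and immunity is not determined by the immunity of subarrays of bounded size.

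*Keywords:* Transportation paradox; More-for-less paradox; Multi-index transportation problem; Acyclic hypergraph; Computational complexity

## 1. Introduction

A multi-index transportation problem has a set $V=\{1,\dots,d\}$ of indices, where index $v$ ranges over a finite nonempty set $I_v$. The elements of $I=I_1\times\dots\times I_d$ are called *cells*, and $N=|I|$. A cost array $C$ assigns a nonnegative real cost $c(z)$ to each cell $z$. For $F\subseteq V$, the *$F$-margin* of an array $x\in\mathbb R^I$ is the table obtained by summing over all indices outside $F$.

The prescribed margins are specified by a *structure* $\mathcal F=\{F_1,\dots,F_k\}$. This is a family of $k\ge2$ sets with union $V$, none of which contains another. Writing $Ax$ for the list of the $k$ margins of $x$, the problem is

$$\mathrm{TP}(C,b)=\min\{C\cdot x:\ Ax=b,\ x\ge0\}.$$

A nonnegative array is a *plan*, and the sum of its entries is its *volume*. If $b=Ax$ for a plan $x$, then $b$ is *feasible*, and we also speak of the volume of $b$. The *axial* structure consists of all singletons, and the *planar* structure consists of all $(d-1)$-element sets. For $d=2$ both give the classical transportation problem.

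The *transportation paradox* occurs if $\mathrm{TP}(C,b)>\mathrm{TP}(C,b')$ for feasible $b$ and $b'$ with $b\le b'$ componentwise. If there is no such pair, then $C$ is *immune*. The standard references for the classical paradox are Charnes and Klingman [4] and Szwarc [14]. Deĭneko, Klinz and Woeginger [7] proved that a matrix is immune if and only if

$$c_{qr}\le c_{qt}+c_{sr}\qquad\text{for all }q\ne s,\ r\ne t,\tag{1}$$

and that this can be tested in linear time. With more indices, it is not enough to apply their test to the two-dimensional slices.

**Example 1.** Take the axial structure on $I=\{0,1\}^3$. Let the cells $011$, $101$ and $110$ cost 1, and let all other cells cost 2. Every slice satisfies (1). If each margin prescribes two units at the value 1 and nothing at the value 0, then the optimal cost is 4. If each margin prescribes one further unit at the value 0, then the three cheap cells form a plan of cost 3.

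Let $\Gamma$ be the graph on $V$ in which two indices are adjacent if some member of $\mathcal F$ contains both. The structure is *acyclic* if $\Gamma$ is chordal and $\mathcal F$ is its family of maximal cliques; see [3] for equivalent definitions. Otherwise it is *cyclic*. Axial structures are acyclic, and planar structures with $d\ge3$ are cyclic.

In this paper we settle, for every fixed structure, whether the recognition of immune arrays is polynomial or coNP-complete.

- For every acyclic structure we characterize the immune arrays and recognize them in $O(N^{k-1})$ time (Theorem 4).
- If the structure is acyclic and two of its members cover $V$, we obtain linear inequalities and an $O(N)$ algorithm (Theorem 8). No other acyclic structure admits a description by linear inequalities for all array sizes (Proposition 9).
- For every cyclic structure, recognition is strongly coNP-complete (Theorem 12). This already holds for the planar problem on $n\times n\times2$ arrays with three distinct entries.

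For $d=2$, each of Theorems 4 and 8 is the main theorem of [7]. Throughout, $\mathcal F$ is fixed and the sizes $|I_v|\ge1$ belong to the input. Running times count arithmetic operations and comparisons, with constants depending on $\mathcal F$.

Condition (1) was discussed further by Storøy [13] and applied to interval transportation problems by D'Ambrosio et al. [5]. For three indices, Das et al. [6] studied the occurrence of the paradox in a given instance. We know of no earlier characterization of immune arrays with more than two indices. The closest hardness result is due to Rada et al. [12], who show that immunity is strongly coNP-hard for the worst-case value of minimum cost flows with interval capacities. Like theirs, our reduction encodes long paths. In our setting, however, all margins may grow at once, and the reduction must control every such increase. Atserias and Kolaitis [2] found the same border between acyclic and cyclic structures for a different problem, the existence of an integral array with given margins. We borrow their strategy of reducing to minimal cyclic structures.

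We use two known facts. For $W\subseteq V$, let $\mathcal F[W]$ consist of the maximal sets among the $F_i\cap W$. A *ring* is the structure formed by the edges of a cycle of length at least four.

**(A)** If $\mathcal F$ is acyclic, then nonnegative tables on $F_1,\dots,F_k$, any two of which have the same margin on their common indices, are the margins of a plan (Vorob'ev [15]; see also [2, Theorem 2]). In particular, if $x$ is a real array with $Ax\ge0$, then $Ax$ is feasible.

**(B)** If $\mathcal F$ is cyclic, then for some $W$ with $|W|\ge3$ the structure $\mathcal F[W]$ is planar or a ring [2, Lemma 3].

We also use two simple observations. First, subarrays of an immune array are immune, since zero margins confine all plans to a subarray. Second, if $|I_v|=1$ for all $v\notin W$, then immunity for $\mathcal F$ coincides with immunity for $\mathcal F[W]$. Indeed, the entries of the discarded margins are then sums of entries of the retained ones.

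## 2. The characterization for acyclic structures

In this section $\mathcal F$ is acyclic. Let $[z]$ denote the array with entry 1 in cell $z$ and 0 elsewhere. A *star* consists of a cell $s$, its *centre*, and of cells $z^1,\dots,z^k$ such that $z^i$ agrees with $s$ on $F_i$. The cells need not be distinct. The *remainder* of the star is

$$R=A\bigl([z^1]+\dots+[z^k]-[s]\bigr).$$

Its table on $F_j$ is the $F_j$-margin of $\sum_{i\ne j}[z^i]$. Hence $R\ge0$, and $R$ is feasible by (A). We call the star *bad* if

$$c(z^1)+\dots+c(z^k)<\mathrm{TP}(C,R).\tag{2}$$

**Lemma 2.** *An array with a bad star is not immune.*

**Proof.** The plan $[z^1]+\dots+[z^k]$ has margins $R+A[s]\ge R$, and it costs less than $\mathrm{TP}(C,R)$. □

**Lemma 3.** *An array without bad stars is immune.*

**Proof.** Let $b\le b'$ be feasible. By (A), we have $b'-b=Ay$ for a plan $y$. Adding the entries of $y$ one at a time, we may assume that $b'=b+\lambda A[s]$ for a cell $s$ and some $\lambda>0$.

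The function $\varphi(t)=\mathrm{TP}(C,b+tA[s])$ is the value function of a parametric linear program, so it is continuous on $[0,\lambda]$. Let $t$ be its smallest minimizer on this interval. It suffices to show that $t=0$.

Suppose that $t>0$, and let $x$ be optimal for $b+tA[s]$. For each $i$, the $F_i$-margin of $x$ is positive at the projection of $s$. So some cell $z^i$ with $x(z^i)>0$ agrees with $s$ on $F_i$. These cells form a star. Let $w$ be an optimal plan for its remainder. For small $\varepsilon>0$, the array

$$x+\varepsilon\bigl(w-[z^1]-\dots-[z^k]\bigr)$$

is nonnegative and has margins $b+(t-\varepsilon)A[s]$. Since the star is not bad, this plan costs at most $C\cdot x$. Thus $\varphi(t-\varepsilon)\le\varphi(t)$, contrary to the choice of $t$. □

**Theorem 4.** *Fix an acyclic structure with $k$ members. A cost array is immune if and only if it has no bad star. In particular, it is immune if and only if all its subarrays with side lengths at most $k$ are immune. Immunity can be tested in $O(N^{k-1})$ time.*

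**Proof.** Lemmas 2 and 3 give the characterization. A star, and every plan for its remainder, lies in the subarray spanned by $z^1,\dots,z^k$. This gives the second statement.

For the algorithm, let $m_v$ be the number of members containing $v$. A star is specified by the values $s_v$ and the values $z^i_v$ with $v\notin F_i$. These are $k-m_v+1$ values for index $v$, which is at most $k-1$ if $m_v\ge2$.

If $v$ belongs only to $F_j$, then the remainder does not depend on $s_v$, and $s_v$ enters (2) only through $c(z^j)$. So for each $j$ we tabulate the minima of $C$ over the indices that belong only to $F_j$. This takes $O(N)$ time. Afterwards at most $k-1$ values per index remain to be enumerated, which gives at most $N^{k-1}$ cases.

In each case the remainder is integral and has volume $k-1$. Its plans therefore lie in a subarray with at most $(k-1)^d$ cells. The resulting linear program has constant size and is solved in constant time by enumerating its bases. □

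For a matrix, the star with centre $(s,t)$ and cells $(s,r)$ and $(q,t)$ has remainder $A[(q,r)]$. So we recover (1).

For the axial three-index problem, let a dot denote minimization over an index. Theorem 4 says that $C$ is immune if and only if, for all $i,i',j,j',l,l'$, at least one of the six numbers

$$c_{ijl}+c_{i'j'l'},\qquad c_{i'jl}+c_{ij'l'},\qquad c_{ij'l}+c_{i'jl'},\qquad c_{ijl'}+c_{i'j'l},$$

$$\tfrac12\bigl(c_{ijl}+c_{ij'l'}+c_{i'jl'}+c_{i'j'l}\bigr),\qquad \tfrac12\bigl(c_{i'j'l'}+c_{i'jl}+c_{ij'l}+c_{ijl'}\bigr)$$

is at most $c_{\cdot jl'}+c_{i'\cdot l}+c_{ij'\cdot}$. To see this, treat coinciding values as separate copies. Plans for the remainder then correspond to distributions on $\{-1,1\}^3$ with mean zero. The four diagonal directions of the cube have only one linear dependence, up to scaling. Hence the minimal supports are the four antipodal pairs and the two regular tetrahedra.

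By Theorem 4, every nonimmune array has a paradox with integral margins of volumes $k-1$ and $k$. This is best possible.

**Proposition 5.** *For every acyclic structure with $k$ members, some nonimmune array has no paradox with integral margins of volume at most $k-1$.*

**Proof.** Let $I=\{0,1\}^d$ and $s=0$, and let $z^i$ be the incidence vector of $V\setminus F_i$. Give the cells $z^i$ cost $k-2$ and all other cells cost $k-1$. For $j\ne i$ we have $F_i\not\subseteq F_j$, so $z^j$ is nonzero on $F_i$. Thus the table of $R$ on $F_i$ vanishes at 0, and no plan for $R$ uses $z^i$. It follows that $\mathrm{TP}(C,R)=(k-1)^2>k(k-2)$, and the star is bad.

Now let $b\le b'$ be distinct, feasible and integral, with volumes $t<t'\le k-1$. Then

$$\mathrm{TP}(C,b)\le t(k-1)\le(t+1)(k-2)\le\mathrm{TP}(C,b').\qquad\square$$

## 3. Linear inequalities and linear time

Suppose that $\mathcal F$ is acyclic and that two members cover $V$. Let $X$ be one of them and let $Y=V\setminus X$. Both $X$ and $Y$ are cliques of $\Gamma$.

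The sets $X_i=F_i\cap X$ form a chain. Otherwise there are members $F,F'$ and indices $u,u'\in X$ with $u\in F\setminus F'$ and $u'\in F'\setminus F$. Since members are maximal cliques, some $v'\in F'$ is not adjacent to $u$, and some $v\in F$ is not adjacent to $u'$. Then $v,v'\in Y$, and $u,u',v',v$ is a chordless cycle, a contradiction. By the same argument, the sets $Y_i=F_i\cap Y$ form a chain. As no member contains another, we may number the members so that

$$X=X_1\supsetneq\dots\supsetneq X_k,\qquad \emptyset=Y_1\subsetneq\dots\subsetneq Y_k=Y.$$

We write a cell as $(p,q)$, where the *row* $p$ is its $X$-part and the *column* $q$ is its $Y$-part. Let $\alpha(p,p')$ be the least $i$ such that $p$ and $p'$ agree on $X_i$. Let $\beta(q,q')$ be the least $i$ such that $q$ and $q'$ differ on $Y_i$. In both cases the value is $k+1$ if there is no such $i$. Two cells $(p,q)$ and $(p',q')$ agree on $F_i$ exactly if $\alpha(p,p')\le i<\beta(q,q')$. Since agreement is transitive,

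$$\begin{aligned}
\alpha(p,p')<\alpha(p',p'')&\ \Longrightarrow\ \alpha(p,p'')=\alpha(p',p''),\\
\beta(q,q')<\beta(q',q'')&\ \Longrightarrow\ \beta(q,q'')=\beta(q,q').
\end{aligned}\tag{3}$$

A *staircase* is a sequence of cells $(p_1,q_1),\dots,(p_t,q_t)$ with $t\ge2$ for which the numbers $\alpha_j=\alpha(p_j,p_{j+1})$ and $\beta_j=\beta(q_j,q_{j+1})$ satisfy

$$1<\alpha_1\le\beta_1<\alpha_2\le\beta_2<\dots<\alpha_{t-1}\le\beta_{t-1}\le k.\tag{4}$$

Its *corners* are the cells $w^j=(p_{j+1},q_j)$ for $1\le j<t$.

**Lemma 6.** *For every staircase, $\sum_{j<t}[w^j]$ is the unique plan with margins*

$$A\Bigl(\sum_{j\le t}[(p_j,q_j)]-[(p_1,q_t)]\Bigr).$$

**Proof.** By (3) and (4), for $j<j'$ we have $\alpha(p_j,p_{j'})=\alpha_{j'-1}$ and $\beta(q_j,q_{j'})=\beta_j$.

Start from the cells of the staircase. For $j=1,\dots,t-1$ in turn, replace $(p_1,q_j)$ and $(p_{j+1},q_{j+1})$ by $(p_{j+1},q_j)$ and $(p_1,q_{j+1})$. These are the primitive swaps studied by Dobra [8]. The two rows agree on $X_i$ for $i\ge\alpha_j$, and the two columns agree on $Y_i$ for $i<\beta_j$. Since $\alpha_j\le\beta_j$, all margins are preserved. We end with the corners and the cell $(p_1,q_t)$. So the stated plan has the stated margins.

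No two corners $w^j,w^{j'}$ with $j<j'$ agree on a set $F_i\cap F_{i+1}=X_{i+1}\cup Y_i$. Indeed, this would give $\alpha_{j'}\le i+1\le\beta_j$, contrary to (4). Now consider a cell used by any plan with the stated margins. On each $F_i$ it agrees with some corner, and by the preceding remark this is the same corner for $F_i$ and $F_{i+1}$. Hence the cell is a corner. The corners lie in distinct rows, so the $F_1$-margin forces the value 1 on each of them. □

**Lemma 7.** *For every star with centre $(p,q)$, either some $z^i$ is the centre, or some of the $z^i$ form a staircase with $p_1=p$ and $q_t=q$.*

**Proof.** The numbers $l$ for which $z^i$ agrees with the centre on $F_l$ form an interval containing $i$. Choose a minimal subfamily of these intervals that covers $\{1,\dots,k\}$. Sort it from left to right as $[\lambda_j,\mu_j)$, $1\le j\le t$, and let $(p_j,q_j)$ be the corresponding cells. Then $\lambda_j=\alpha(p_j,p)$ and $\mu_j=\beta(q_j,q)$.

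From $\lambda_1=1$ and $\mu_t=k+1$ we get $p_1=p$ and $q_t=q$. This settles the case $t=1$. For $t\ge2$, covering and minimality give

$$1=\lambda_1<\lambda_2\le\mu_1<\lambda_3\le\mu_2<\dots<\lambda_t\le\mu_{t-1}<\mu_t=k+1.$$

By (3) we have $\alpha_j=\lambda_{j+1}$ and $\beta_j=\mu_j$, so (4) holds. □

**Theorem 8.** *Fix an acyclic structure in which two members cover $V$. A cost array is immune if and only if every staircase satisfies*

$$\sum_{j=1}^{t-1}c(p_{j+1},q_j)\le\sum_{j=1}^{t}c(p_j,q_j).\tag{5}$$

*This can be tested in $O(N)$ time.*

**Proof.** By Lemma 6, the corners of a staircase form an optimal plan whose margins are dominated by those of the staircase. So (5) is necessary.

Conversely, assume (5) and consider a star. By Lemma 7, we can either delete the centre from the list $z^1,\dots,z^k$, or replace a staircase in this list by its corners. In both cases we obtain a plan for the remainder of cost at most $\sum_i c(z^i)$. So no star is bad, and $C$ is immune by Lemma 3.

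There is only a constant number of sequences (4). Fix one of them, put $\phi_1=c$, and compute for $j<t$

$$\begin{aligned}
\psi_j(p,q)&=\min\{\phi_j(p',q):\alpha(p',p)=\alpha_j\}-c(p,q),\\
\phi_{j+1}(p,q)&=\min\{\psi_j(p,q'):\beta(q',q)=\beta_j\}+c(p,q),
\end{aligned}$$

where $\min\emptyset=+\infty$. All staircases with this sequence satisfy (5) if and only if $\phi_t\ge0$.

The first minimum ranges over the rows that agree with $p$ on $X_{\alpha_j}$ but not on $X_{\alpha_j-1}$. Group the rows into classes by their values on $X_{\alpha_j}$, and into subclasses by their values on $X_{\alpha_j-1}$. For each column and class, store the two smallest subclass minima together with their subclasses. (The device of keeping two minima comes from [7].) This takes $O(N)$ time and gives each value of $\psi_j$ in constant time. The second minimum is treated in the same way, with classes given by $Y_{\beta_j-1}$ and subclasses given by $Y_{\beta_j}$. □

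The covering assumption is necessary for a description by linear inequalities.

**Proposition 9.** *Fix an acyclic structure in which no two members cover $V$.*

(i) *For suitable sizes $|I_v|\le3$, the immune arrays do not form a convex set.*

(ii) *An $O(N^\gamma)$ recognition algorithm with $\gamma\ge1$ yields an $O(n^{3\gamma})$ algorithm for detecting a 4-clique in a 3-uniform hypergraph on $n$ vertices.*

**Proof.** In a chordal graph, the clique cover number equals the independence number [11]. So $\Gamma$ has an independent set $W$ of size three. By passing to $\mathcal F[W]$, we may assume that the structure is axial with $d=3$.

We attach labels modulo 3 to the values of the indices. Index $v$ has one *dummy* value with label $v$, $n$ *primary* values with label $v+1$, and $n$ *secondary* values with label $v+2$. Cells with three equal labels cost 3; each of them contains a dummy. All other cells containing a dummy cost 4. The remaining cells cost 4 or 5, as specified later. A *block* is a subarray with one primary and one secondary value for each index. We claim that the array is nonimmune if and only if some block has all entries equal to 5.

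Consider a star, and let $B=\prod_v\{z^i_v:i\ne v\}$. Every plan for the remainder lies in $B$, and every cell of $B$ forms such a plan together with its opposite cell. Hence $\mathrm{TP}(C,R)=10$ if all entries of $B$ are 5, and $\mathrm{TP}(C,R)\le9$ otherwise. So the star is bad exactly if each $z^i$ costs 3 and all entries of $B$ are 5. In that case $B$ contains no dummy. This forces the common label of $z^i$ to be $i$, and so $B$ is a block. Conversely, every block arises from such a star. This proves the claim.

For (i), take $n=1$, so that there is only one block. Choose two of its cells that share a coordinate. Giving one of them cost 4 and the other seven cells of the block cost 5 yields two immune arrays. In their average, the two chosen cells cost $4.5$. Any plan for the remainder belonging to the block puts total weight at most 1 on these two cells. So it costs at least $9.5>9$, and the average is not immune.

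For (ii), let the primary values and the secondary values of each index be copies of the vertices of the hypergraph. A cell without dummies costs 5 in the following two cases, and 4 otherwise:

- it has at most one secondary coordinate, and its three vertices form a hyperedge;
- it has at least two secondary coordinates, and these all name the same vertex.

A block has only entries 5 exactly if its secondary values name one vertex that forms a 4-clique with the three primary vertices. Finally, $N=(2n+1)^3$. □

Thus a linear-time algorithm for any further acyclic structure would detect such cliques in $O(n^3)$ time. We claim only this reduction and no lower bound. The exponent 4 of exhaustive search for this clique problem has recently been beaten; see [9].

## 4. The paradox for cyclic structures

By (B), it suffices to consider planar structures and rings. Let $d=h+2$, where $h\ge1$ in the planar case and $h\ge2$ for a ring.

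Let $D$ be a bipartite digraph without antiparallel arcs, whose classes $P_0$ and $Q_0$ both have $\nu\ge2$ vertices. Put $L=2\nu-1$. Add four new vertices to form $P=P_0\cup\{p^-,p^+\}$ and $Q=Q_0\cup\{q^-,q^+\}$. For $p\in P$ and $q\in Q$, let $g_{pq}=1$ if $D$ has the arc $p\to q$, let $g_{pq}=-1$ if it has the arc $q\to p$, and let $g_{pq}=0$ otherwise.

The cells are the triples $(p,q,\sigma)\in P\times Q\times\{-1,1\}^h$. For a ring, the cyclic order of the indices is $p,q,\sigma_1,\dots,\sigma_h$. Put

$$\begin{aligned}
\chi(\sigma)&=\sigma_1\cdots\sigma_h,&\kappa&=2^h&&\text{in the planar case},\\
\chi(\sigma)&=\sigma_h,&\kappa&=h+1&&\text{for a ring}.
\end{aligned}$$

The cost array $C_D$ is defined by

$$c(p,q,\sigma)=\theta+\chi(\sigma)g_{pq},\qquad \theta=\kappa L-1.$$

We analyse it with a layered network. Layer 0 is $P$ and layer 1 is $Q$. For a ring there are further layers $2,\dots,h$, which are the value sets of $\sigma_1,\dots,\sigma_{h-1}$. All arcs from one layer to the next are present. An arc $pq$ has length $g_{pq}$, and every later arc $e$ has length $g_e=0$. Paths and cycles may traverse an arc backwards, in which case its length is negated. Given potentials $\pi$ on the vertices, the *reduced length* of an arc $uv$ is $r_{uv}=g_{uv}+\pi_u-\pi_v$.

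For each of the two structures, we now define how to *push* along an arc. We also derive from $\pi$ a decomposition

$$\chi(\sigma)g_{pq}=\sum_{F\in\mathcal F}y_F+\rho,\tag{6}$$

where $y_F$ depends only on the coordinates in $F$, and $\rho\ge0$.

*The planar case.* Pushing $\varepsilon$ forwards along $pq$ adds $\varepsilon\chi(\sigma)$ to $x(p,q,\sigma)$ for every $\sigma$. Pushing backwards subtracts these amounts. A push around a cycle preserves all margins and changes the cost by $2^h\varepsilon$ times the length of the cycle.

For each arc choose $\sigma^{pq}$ with $\chi(\sigma^{pq})r_{pq}=|r_{pq}|$, and write $\eta_j=\sigma_j\sigma^{pq}_j$. Then $\chi(\sigma)r_{pq}=|r_{pq}|\eta_1\cdots\eta_h$. Telescoping from $\prod_j\eta_j$ to $\prod_j(1+\eta_j)$ gives

$$\chi g_{pq}=\chi\pi_q-\chi\pi_p-\sum_{j=1}^h|r_{pq}|\prod_{i<j}(1+\eta_i)\prod_{i>j}\eta_i+\rho,\qquad \rho=|r_{pq}|\prod_{j=1}^h(1+\eta_j).$$

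The first term does not depend on $p$, and the second does not depend on $q$. The $j$th summand does not depend on $\sigma_j$ and has absolute value at most $2^{j-1}|r_{pq}|$. So this has the form (6). Note that $\rho$ vanishes unless $r_{pq}\ne0$ and $\sigma=\sigma^{pq}$.

*The ring.* A cell is a directed path $u_0,\dots,u_h$ through the layers, together with a sign $\chi$. A plan therefore gives two nonnegative flows $f^+$ and $f^-$ from the first layer to the last. By path decomposition [1], every such pair of flows comes from a plan. The margins record exactly the arc values of $f^++f^-$ and the supplies and demands of each of the two flows. The cost is $\theta$ times the volume, plus $\sum_e g_e(f^+_e-f^-_e)$.

Pushing $\varepsilon$ forwards along $e$ transfers $\varepsilon$ from $f^-_e$ to $f^+_e$, and pushing backwards does the opposite. A push around a cycle preserves all margins and changes the cost by $2\varepsilon$ times the length of the cycle. With $e$ ranging over the $h$ arcs of a cell, decomposition (6) is

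$$\chi g_{pq}=\chi\pi_{u_h}-\chi\pi_{u_0}-\sum_e|r_e|+\rho,\qquad \rho=\sum_e\bigl(|r_e|+\chi r_e\bigr).$$

Here $\rho$ vanishes exactly if $\chi r_e\le0$ on all arcs of the cell.

In both cases,

$$M:=\sum_F\max|y_F|\le2\max|\pi|+(\kappa-1)\max|r|.\tag{7}$$

Let $x$ be a plan with $\rho\cdot x=0$. Let $x'$ be a plan with $Ax'\ge Ax$ whose volume exceeds that of $x$ by $\tau$. Each margin of $x'-x$ is then nonnegative with sum $\tau$, and (6) yields

$$C_D\cdot x'-C_D\cdot x\ge(\theta-M)\tau.\tag{8}$$

The case $\tau=0$ shows that *every plan $x$ with $\rho\cdot x=0$ is optimal for its margins*.

**Lemma 10.** *If $D$ has no Hamiltonian path, then $C_D$ is immune.*

**Proof.** Consider a simple path in the network. Its arcs of nonzero length form a forest on the $2\nu$ vertices of $D$, so there are at most $L$ of them. If the path had length $-L$, these arcs would form a subpath through all vertices of $D$, with each arc traversed against its direction in $D$. This is excluded. So every simple path has length at least $-(L-1)$.

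Let $x$ be optimal for some feasible margins. Form the residual digraph of all directions in which a small push preserves nonnegativity. Since $x$ is optimal, this digraph has no negative cycle. Let $\pi_u$ be the least length of a residual path ending in $u$, where the empty path is allowed. These values lie in $[-(L-1),0]$. After adding a constant, we have

$$|\pi|\le(L-1)/2,\qquad |r|\le L.$$

Moreover, $r_e\ge0$ if a forward push along $e$ is possible, and $r_e\le0$ if a backward push is possible.

We show that $\rho\cdot x=0$. In the planar case, $r_{pq}<0$ means that no forward push is possible. So $x(p,q,\sigma)=0$ for some $\sigma$ with $\chi(\sigma)=-1$. Likewise, $r_{pq}>0$ gives such a $\sigma$ with $\chi(\sigma)=1$. We choose this $\sigma$ as $\sigma^{pq}$, and then $\rho\cdot x=0$. For a ring, a used cell with $\chi=-1$ permits forward pushes on all its arcs, and a used cell with $\chi=1$ permits backward pushes. So $\chi r_e\le0$ on all these arcs, and again $\rho\cdot x=0$.

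By (7) we have $M\le L-1+(\kappa-1)L=\theta$. By (8), no plan with margins at least $Ax$ is cheaper than $x$. □

**Lemma 11.** *If $D$ has a Hamiltonian path $w_0,\dots,w_L$ with $w_0\in P_0$, then $C_D$ is not immune.*

**Proof.** Put $u_0^\pm=p^\pm$ and $u_1^\pm=q^\pm$. For a ring, let $u_j^\pm$ be the two vertices of layer $j\ge2$. We use the potentials

$$\pi(w_i)=i,\qquad \pi(u_j^-)=0,\qquad \pi(u_j^+)=L.$$

Let $T$ be the tree consisting of all arcs $u_{j-1}^-u_j^-$, all arcs $u_{j-1}^+u_j^+$, and the path $q^-,w_0,\dots,w_L,p^+$. All arcs of $T$ have reduced length 0. Hence the path in $T$ from any $u_i^+$ to any $u_j^-$ has length $-L$.

*The planar case.* The arc $p^-q^+$, followed by the path in $T$ from $q^+$ to $p^-$, is a cycle $Z$ of length $-L$. Let $\bar x$ have entry 1 in all cells $(p,q,\sigma)$ with $pq$ on $Z$, and entry 0 elsewhere. Put $s=(p^-,q^+,\sigma^{p^-q^+})$ and $x=\bar x-[s]$. Then $\rho\cdot x=0$, so $x$ is optimal. Starting from $\bar x$, push one unit around $Z$. The result is a plan with margins $A\bar x\ge Ax$ and cost

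$$C_D\cdot x+\theta-2^hL=C_D\cdot x-1.$$

*The ring.* Let $x$ have entry $h+1$ in all cells with $\rho=0$, and entry 0 elsewhere. Then $x$ is optimal. Every arc of $T$ lies on used cells of both signs. This is clear for the paths $u_0^-,\dots,u_h^-$ and $u_0^+,\dots,u_h^+$. Any other arc $pq$ of $T$ can be continued through $u_2^+,\dots,u_h^+$ if $\chi=1$, and through $u_2^-,\dots,u_h^-$ if $\chi=-1$. So $f^+,f^-\ge h+1$ on $T$. We modify $x$ in three steps.

1. Add one unit with $\chi=-1$ on each of the two alternating paths $u_0^-,u_1^+,u_2^-,\dots$ and $u_0^+,u_1^-,u_2^+,\dots$. This costs $2\theta$.
2. For $j=1,\dots,h$, push one unit forwards along $u_{j-1}^-u_j^+$ and back through $T$. This preserves the margins and saves $2hL$.
3. Push one unit through $T$ from $u_0^+$ to $u_h^-$. This saves $2L$. Its only effect on the margins is to transfer one unit of supply at $u_0^+$ and one unit of demand at $u_h^-$ from $f^-$ to $f^+$.

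Step 1 puts a unit of $f^-$ on every arc $u_{j-1}^-u_j^+$, and each arc of $T$ is pushed at most $h+1$ times. So both flows stay nonnegative. The supply and demand of $f^-$ removed in step 3 were added in step 1, so the final margins are at least $Ax$. The total change in cost is $2\theta-2(h+1)L=-2$. □

**Theorem 12.** *Fix a cyclic structure.*

(i) *Deciding whether a rational cost array is immune is coNP-complete. This remains true for arrays whose entries are among three consecutive integers of size $O(N)$ and in which all but two side lengths are at most 2.*

(ii) *For every $m$ there is a nonimmune array all of whose subarrays with side lengths at most $m$ are immune.*

**Proof.** By complementary slackness and scaling, $C$ is nonimmune if and only if for some $S\subseteq I$ the following linear system in $x,x',y$ is solvable:

$$A^{\mathsf T}y\le C\ \text{ with equality on }S,\qquad x,x'\ge0,\qquad x=0\ \text{ outside }S,$$

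$$Ax'\ge Ax,\qquad C\cdot x'\le C\cdot x-1.$$

The set $S$ is a certificate that can be checked in polynomial time. So the problem is in coNP.

For the remaining claims we use (B) and give each index outside $W$ a single value. We may thus assume that the structure is planar or a ring.

We reduce from the NP-complete directed Hamiltonian path problem [10]. Let $D_0$ be a loopless digraph with $\nu\ge2$ vertices. For each vertex $v$ create vertices $v'\in P_0$ and $v''\in Q_0$ and an arc $v'\to v''$. For each arc $u\to v$ create an arc $u''\to v'$. The resulting digraph $D$ has no antiparallel arcs.

A Hamiltonian path of $D_0$ gives a Hamiltonian path of $D$ that starts in $P_0$. Conversely, the only arc leaving $v'$ leads to $v''$. So the order of $Q_0$ along any Hamiltonian path of $D$ gives a Hamiltonian path of $D_0$. By Lemmas 10 and 11, the array $C_D$ is immune if and only if $D_0$ has no Hamiltonian path. This proves (i).

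For (ii), let $D$ be a directed path on $2\nu$ vertices that starts in $P_0$, where $\nu>m\ge1$. By Lemma 11, $C_D$ is not immune. A subarray with side lengths at most $m$ omits some $p\in P_0$. It is therefore also a subarray of $C_{D'}$, where $D'$ arises from $D$ by deleting the arcs at $p$. By Lemma 10, $C_{D'}$ is immune, and hence so is the subarray. □

In summary, a structure admits a bound on the size of its minimal nonimmune arrays if and only if it is acyclic. Unless $\mathrm P=\mathrm{NP}$, these are also exactly the structures whose immune arrays can be recognized in polynomial time.
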